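# The Price of Data Partitioning for k-Means with One Shuffle

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $k$ is too large for one machine to hold a solution, a natural way to cluster $n$ points of $\mathbb R^d$ on $m$ machines is to shuffle the data once and let different machines find different centers. We study what this costs. Suppose that each machine may receive $O(R)$ times its share of the data, where $2\le R\le m$, and that the machines have shared randomness and may broadcast $O(m(m+d)\log^2 n)$ words. For every $\beta\ge1$, including $\beta=1$, we find $\beta k$ centers whose $k$-means cost is, with probability $2/3$, within a factor
$$O\Big(1+\frac{\log m}{\beta\log R}\Big)$$
of the optimum for $k$ centers. The factor does not depend on $n$, $k$ or $d$. When $k\ge m^3$ and $R\ge\log k$, we prove that it is optimal up to a constant among all one-shuffle algorithms with these resources. The lower bound is unconditional and allows arbitrarily encoded messages. Analogous bounds hold for $k$-median.

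## 1 Introduction

Given points $P\subset\mathbb R^d$, the $k$-means and $k$-median problems ask for a set $S$ of $k$ centers that minimizes $\sum_{x\in P}\operatorname{dist}(x,S)^z$, with $z=2$ and $z=1$ respectively. We write $\mathrm{OPT}_k$ for the minimum. Distributed algorithms that merge local summaries, such as [BEL13], need each machine to store at least $k$ points.

Bhaskara and Wijewardena [BW18] proposed to avoid this by partitioning space. They route points to machines by locality sensitive hashing (LSH), and each machine selects centers among the points it receives. This gives a polylogarithmic approximation with $k\operatorname{polylog}n$ centers. Later algorithms reach a constant factor with $k$ centers, but they move the data repeatedly and use about $n^{1+\varepsilon}$ total memory.

We return to the question behind the original proposal. *If the data is partitioned just once, how good can the clustering be, and can any method do better than hashing?*

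### 1.1 Our results

The points start on $m\ge2$ machines, with at most $\lceil n/m\rceil$ on each. The machines share randomness, and local computation is free. A **one-shuffle algorithm** has three phases.

1. The machines communicate on a public blackboard.
2. All machines simultaneously send arbitrary messages to one another. Each receives at most $Rnd/m$ words. We call $R$ the *replication*.
3. The machines use the blackboard again. Each then outputs a list of points of $\mathbb R^d$, and the lists have total length at most $\beta k$.

The blackboard holds $W$ bits in total. The algorithm has *ratio* $\alpha\ge1$ if, on every input, the output costs at most $\alpha\,\mathrm{OPT}_k$ with probability at least $2/3$.

**Theorem 1.** *Let $z\in\{1,2\}$, $2\le R\le m$ and $\beta\ge1$. There is a one-shuffle algorithm with replication $O(R)$ and a blackboard of $O(m(m+d)\log^2n)$ words that outputs at most $\beta k$ input points and has ratio*
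$$O\Big(1+\frac1\beta\Big(\frac{\log m}{\log R}\Big)^{z/2}\Big).$$

For $k$-means, constant replication thus gives ratio $O(\log m)$ with $k$ centers, or ratio $O(1)$ with $O(k\log m)$ centers. Replication $O(m^\varepsilon)$ gives ratio $O(1/\varepsilon)$ with $k$ centers.

**Theorem 2.** *There is a constant $c>0$ with the following property. For $z\in\{1,2\}$, $k\ge m\ge2$, $R\ge2$, $\beta\ge1$ and $1\le W\le k$, there are $n=\Theta(\beta k)$ and $d=\Theta(\log k)$ such that every one-shuffle algorithm for $n$ points of $\{\pm1\}^d$, with words of at most $\log^2n$ bits, has ratio*
$$\alpha\ \ge\ \frac c\beta\Big(\frac{\log\min\{m,\,k/W\}}{\log(R\log k)}\Big)^{z/2}.$$

**Corollary 3.** *Let $k\ge m^3$ and $\log k\le R\le m$. With the replication and blackboard of Theorem 1, the best ratio of a one-shuffle algorithm, in the worst case over $n$ and $d$, is*
$$\Theta\Big(1+\frac{\log m}{\beta\log R}\Big)\ \text{ for $k$-means},\qquad \Theta\Big(1+\frac1\beta\sqrt{\frac{\log m}{\log R}}\Big)\ \text{ for $k$-median}.$$

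For $R<\log k$, a gap of at most $O((\log\log k)^{z/2})$ remains. We prove no lower bound for two or more shuffles.

**Techniques.** The algorithm stretches the Euclidean metric at random, so that one machine sees an entire ball around each point (Section 3). It then gives each point a score that can be read off this ball, and the $k$ highest scores are the centers (Section 4). The lower bound hides isolated points among small clusters. Hypercontractivity shows that a machine can rule out a nearby cluster on only a tiny part of the space. Everywhere else, it wastes many centers on clusters for each isolated point that it covers (Section 6).

### 1.2 Related work

In the massively parallel (MPC) model, Czumaj et al. [CGJKV24] gave a constant-round constant approximation with $(1+\varepsilon)k$ centers; see [BFOSS26] for doubling metrics. Cohen-Addad, Kuhn and Parsaeian [CKP26] used exactly $k$ centers in $O(\log\log n\cdot\log\log\log n)$ rounds. Czumaj, Jiang, Jin, Lou and Wang [CJJLW26] recently obtained ratio $\varepsilon^{-O(1/\varepsilon)}$ in $O(\varepsilon^{-2})$ rounds, with local memory $n^\varepsilon$ and total memory $\tilde O(n^{1+\varepsilon})$.

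Theorem 1 gives ratio $O(1/\varepsilon)$ with a single shuffle of $O(ndm^\varepsilon)$ words. Unlike those algorithms, ours is not fully scalable, because its blackboard grows with $m^2$. The blackboard fits on one machine when, for example, $m\le n^{1/4}$.

Earlier lower bounds concern the number of rounds [BW18, RVW18], or the cost of collecting a solution at one site [CSWZ16]. We know of none that trades the approximation ratio of Euclidean clustering against replication. One-round lower bounds are known for relational joins with arbitrary messages [BKS13], and for similarity joins in which points are routed individually [BR17]. Hu, Tao and Yi [HTY17] use LSH for parallel similarity joins. Our use of hypercontractivity follows the lower bounds for LSH [MNP07] and for one-probe near neighbor search [PTW10, ALRW17].

Several ingredients of the algorithm are borrowed. The pre-sample and the second step of hashing come from [BW18]. The hash combines random Fourier features [RR07], Gaussian hashing of the sphere [AINR14], and the counting of near-maximal values in [MPX13]. The scales are glued in the manner of Lee and Naor [LN05]. The score combines Meyerson's random order [Mey01] with Mettu–Plaxton radii [MP03], and its analysis is Lagrangian in the sense of [JV01]. A gain of $1/\beta$ from oversampling also appears in $k$-means$\|$ [BMVKV12].

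## 2 Notation and preliminaries

Points may coincide. They have integer coordinates and distinct identifiers $\mathrm{id}(x)\in\{1,\dots,n\}$, and a word holds one coordinate or identifier. We take $m\le n$, and $\beta k$ an integer at most $n$. What is on the blackboard determines who writes next. The limits on communication and output must hold on every run. Logarithms are binary, $|\cdot|$ denotes the Euclidean norm of a vector, and $\Gamma=\log m/\log R$.

Besides Chernoff bounds, we use four standard facts.

* **Harris's inequality.** If two functions of independent variables are monotone in opposite directions in each variable, their covariance is at most $0$.
* **Hypercontractivity** [OD14]. On the uniform cube $\{\pm1\}^d$, let $T_pg(u)$ be the mean of $g(x)$, where $x$ is obtained by flipping each coordinate of $u$ with probability $p$. Then $\|T_pg\|_q\le\|g\|_2$ whenever $q\ge2$ and $(q-1)(1-2p)^2\le1$. For $p\le1/2$ this allows $q=2+4p$.
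* **Mecke's formula** [LP17]. Let $X$ consist of a Poisson number, with mean $\nu$, of independent samples from a distribution. Then $\mathbb E\sum_{x\in X}g(x,X)=\nu\,\mathbb E\,g(x,X+x)$, where on the right $x$ is a fresh sample.
* **Entropy inequality.** For distributions $\mathsf P,\mathsf Q$ and an event $E$, we have $\mathsf P(E)\le \mathrm{KL}(\mathsf P\|\mathsf Q)+2\mathsf Q(E)$. This is the Donsker–Varadhan inequality applied to the indicator of $E$.

## 3 Partitioning the data

### 3.1 A soft hash

Our hash gives each point a weight in each of a few buckets, and the weights change slowly with the point.

**Lemma 4.** *For $2\le R\le m$ there is a random map $F:\mathbb R^d\to[0,1]^N$, with $N=m^{O(1)}$, such that $\max_jF_j(x)=1$ for every $x$. If $J(x)$ denotes the support of $F(x)$, then*

*(a) $\mathbb E|J(x)|\le R$;*

*(b) $\mathbb E\|F(x)-F(y)\|_\infty^2=O(\Gamma)\,|x-y|^2$;*

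*(c) $\mathbb E|J(x)\cap J(y)|\le m^{-15}$ whenever $|x-y|\ge2$.*

The proof is in Appendix A.

### 3.2 Pre-sampling

Let $M=\lceil m\ln m\rceil$ and $\kappa=n/(2M)$, and assume that $n\ge Cm\log^2n$ for a large constant $C$. For a suitable integer $h=\Theta(\log n)$, sample each point with probability $hM/n$. Let $D(x)$ be the distance from $x$ to its $h$-th nearest sampled point. The function $D$ is $1$-Lipschitz.

Apply Chernoff bounds to the $\lfloor\kappa\rfloor$ nearest and the $\lceil2n/M\rceil$ nearest points of each $x$. With probability at least $0.99$, every $x\in P$ satisfies
$$\#\{y:|x-y|\le D(x)\}\ge\kappa,\qquad \#\{y:|x-y|<D(x)\}\le 2n/M.\tag{1}$$
Fix such a sample. Each point will be hashed only at scales close to $D(x)$.

For $i\in\mathbb Z$, let $\psi_i$ be the continuous function that equals $2^i$ on $[2^i,2^{i+1}]$, vanishes outside $(2^{i-1},2^{i+2})$, and is linear on the two remaining intervals. It is $2$-Lipschitz, and $\psi_i(r)\le r$ for $r\geq 0$. At most three of the $\psi_i$ are nonzero at any $r$. Define
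$$\Psi_{ij}(x)=\psi_i(D(x))\,F_j(x/2^{i-2}),\qquad \rho(x,y)=|x-y|+\|\Psi(x)-\Psi(y)\|_\infty .$$
Any machine that knows the sample can evaluate the metric $\rho$.

### 3.3 From buckets to machines

Bucket $(i,j)$ consists of the points with $\Psi_{ij}(x)>0$. Each bucket is sent to an independent, uniformly random machine.

**Lemma 5.** *For a sample satisfying (1), the following hold.*

*(a) $\rho(x,y)\ge|x-y|$ and $\mathbb E\rho(x,y)^2=O(\Gamma)|x-y|^2$.*

*(b) Every $x$ has a home machine that holds $x$ and all $y$ with $\rho(x,y)<D(x)/2$.*

*(c) For every $x$, at least $\kappa$ points $y$ have $\rho(x,y)\le3D(x)$.*

*(d) With probability at least $0.97$, every machine receives $O(Rn/m)$ points.*

*Proof.* (a) We have
$$\|\Psi(x)-\Psi(y)\|_\infty\le2|x-y|+\max_{i:\ \psi_i(D(x))>0}2^i\,\|F(x/2^{i-2})-F(y/2^{i-2})\|_\infty .$$
The maximum has at most three terms, and Lemma 4(b) bounds each of them.

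(b) If $D(x)=0$, the home of $x$ is its initial machine. Otherwise take $i$ with $2^i\le D(x)<2^{i+1}$, and the first $j$ with $\Psi_{ij}(x)=2^i$. Since $2^i>D(x)/2$, every $y$ in the statement lies in bucket $(i,j)$. The home is the machine of this bucket.

(c) If $|x-y|\le D(x)$, all coordinates of $\Psi(x)$ and $\Psi(y)$ lie in $[0,2D(x)]$. Now use (1).

(d) By Lemma 4(a) and Markov's inequality, the buckets have total size at most $300Rn$ with probability $0.99$.

Next, count the triples consisting of a bucket and an ordered pair $x,y$ in it with $|x-y|\ge D(x)$. By Lemma 4(c), their expected number is at most $3n^2m^{-15}$. So with probability $0.99$ there are at most $n^2/M^2$ of them. By (1), a bucket of size $a$ accounts for at least $a(a-2n/M)$ triples. Hence every bucket has at most $3n/M$ points.

The load of a machine is now a sum of independent terms, each at most $3n/(m\ln m)$, with total mean at most $300Rn/m$. By a Chernoff bound, it exceeds $1800Rn/m$ with probability at most $1/(100m)$. ∎

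## 4 Choosing the centers

In this section $\rho$ is any fixed pseudometric on $P$. For each point $x$ and each level $i\in\mathbb Z$ we are given a set $B_i(x)$ with
$$\{y:\rho(x,y)\le8^i\}\subseteq B_i(x)\subseteq\{y:\rho(x,y)\le8^{i+1}\}.$$
These sets increase with $i$. Fix for each $x$ an ordering of $P$, its *list*, in which every $B_i(x)$ is a prefix. Let $b_i(x)=|B_i(x)|$.

### 4.1 The score

Let $A=400$ and $\Lambda=2^{13}A$. Level $i$ is *crowded* for $x$ if $b_i(x)\ge A\,b_{i-2}(x)$. Its *price* is
$$\pi_i(x)=2^{\mathrm{id}(x)/n}\cdot 8^{zi}\,b_{i-2}(x)\cdot\begin{cases}1&\text{if level $i$ is crowded,}\\ \Lambda&\text{otherwise.}\end{cases}$$
The first factor lies in $[1,2]$. Its ratio for two different points is irrational, so different points never have equal prices.

Give the points independent uniform times $t_x\in[0,1]$. Let $i(x)$ be the least $i$ for which $B_i(x)$ contains a point earlier than $x$. The *score* of $x$ is
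$$\sigma(x)=\max\Big\{\min_{i\ge i(x)}\pi_i(x),\ \frac{8^{z\,i(x)}}{A\,t_x}\Big\}.$$
The earliest point has score $\infty$. A point with an earlier point at distance $0$ has $i(x)=-\infty$ and score $0$. Ties between scores are broken by identifier.

Fix a partition of $P$ into at most $k$ clusters, and let
$$\Phi=\sum_C\frac1{|C|}\sum_{x,y\in C}\rho(x,y)^z .$$

**Theorem 6.** *With probability at least $0.9$, the set $S$ of the $k$ points of highest score satisfies $\sum_x\rho(x,S)^z=O(\Phi)$.*

### 4.2 Analysis

For a threshold $\lambda>0$, let $S_\lambda=\{x:\sigma(x)>\lambda\}$. Let $\ell(x)$ be the largest level with $\pi_{\ell(x)}(x)\le\lambda$. Write $r_x=8^{\ell(x)}$ and $B_x=B_{\ell(x)}(x)$. These do not depend on the times. By definition,
$$x\notin S_\lambda\iff B_x\text{ contains a point earlier than }x,\text{ and }8^{z\,i(x)}\le A\lambda t_x.\tag{2}$$
Comparing $\lambda$ with the prices of levels $\ell(x)$ and $\ell(x)+1$ gives
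$$r_x^z\,b_{\ell(x)-2}(x)\le\lambda<128\Lambda\,r_x^z\,|B_x|.\tag{3}$$

The *leader* $f_C$ of a cluster $C$ is its earliest point. Let $Y_f$ indicate that $f$ is a leader and that $B_f$ contains a point earlier than $f$. Put $q(\lambda)=\sum_f\mathbb EY_f$, so that $q(\lambda)\le k$.

**Lemma 7.** *The expected number of non-leaders in $S_\lambda$ is $O(\Phi/\lambda)$.*

*Proof.* A non-leader $x\in C$ can violate either condition in (2).

Suppose first that $x$ is the earliest point of $B_x$. Then the leader $y$ of $C$ lies outside $B_x$, so $\rho(x,y)>r_x$, and $y$ is the earliest point of $C\cup B_x$. For fixed $x$ and $y$ this has probability at most $1/(|C||B_x|)$. By (3), that is $O(\rho(x,y)^z/(\lambda|C|))$.

For the second condition, let $y$ be the earliest point of $C\setminus\{x\}$. It is uniform on this set and independent of $t_x$. If $x$ is not the leader, then $8^{i(x)}\le8\rho(x,y)$. A violation therefore requires $t_x<64\rho(x,y)^z/(A\lambda)$.

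Summing both bounds over $x$ and $y$ proves the lemma. ∎

**Lemma 8.** $\ \mathbb E\sum_C|C|\,\rho(f_C,S_\lambda)^z=O(\lambda\,q(\lambda))$.

*Proof.* The *parent* of $x$ is the first point in its list that is earlier than $x$. It lies in $B_{i(x)}(x)$. So by (2), a point $x\notin S_\lambda$ is within distance $(64A\lambda t_x)^{1/z}$ of its parent.

Follow the parents $f=x_0,x_1,\dots$ until the earliest point of $P$, which belongs to $S_\lambda$. This gives
$$\rho(f,S_\lambda)\le(64A\lambda)^{1/z}\sum_jt_{x_j}^{1/z},$$
where terms beyond the end of the chain are zero.

Condition on $t_f$ and on the set of points earlier than $f$. This determines whether $f$ is a leader, as well as $Y_f$ and $x_1$. The times of the earlier points are still independent and uniform on $[0,t_f]$. Repeating the argument at $x_1,x_2,\dots$ shows that $t_{x_j}$ has conditional mean at most $2^{-j}t_f$. By Minkowski's inequality, $\rho(f,S_\lambda)^z$ has conditional mean $O(\lambda t_f)$.

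A leader with $Y_f=0$ belongs to $S_\lambda$. Hence the expectation in the lemma is $O(\lambda)\sum_C\sum_{f\in C}|C|\,\mathbb E[t_fY_f]$. Put $a=|C|$ and $a'=|C\cup B_f|$. Given $t_f=t$, the probability that $Y_f=1$ is $(1-t)^{a-1}-(1-t)^{a'-1}$. Therefore
$$\mathbb EY_f=\frac1a-\frac1{a'},\qquad \mathbb E[t_fY_f]=\frac1{a(a+1)}-\frac1{a'(a'+1)}\le\frac2a\,\mathbb EY_f .$$
Summing over $f$ completes the proof. ∎

To use only $k$ centers, we must drop enough leaders to make room for the non-leaders. A bound in expectation does not suffice, because one unusually early point may be responsible for dropping many leaders at once. The discount for crowded levels deals with this.

**Lemma 9.** *With probability at least $0.95$, at least $q(\lambda)/4-O(1+\Phi/\lambda)$ leaders lie outside $S_\lambda$.*

The proof is in Appendix B.

*Proof of Theorem 6.* If $\Phi=0$, only leaders have positive score, and every point is at distance $0$ from a point of positive score. So assume $\Phi>0$.

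By Lemmas 7 and 9 and Markov's inequality, there is a constant $C_1$ such that, for each fixed $\lambda$, with probability at least $0.94$,
$$|S_\lambda|\le k-q(\lambda)/4+C_1(1+\Phi/\lambda).$$
By Lemma 7 there is also a threshold $\lambda_1=O(\Phi)$ for which, with probability $0.99$, the set $S_{\lambda_1}$ contains only leaders.

The function $q$ is nondecreasing and right-continuous. Its jumps are at most $1$, because different points have different prices. Let $\lambda_0$ be the least $\lambda$ with $q(\lambda)\ge4C_1(1+\Phi/\lambda)$, or $\infty$ if there is none. Since $q\le k$, we have $\lambda_0>0$.

Take $\lambda=\min\{\lambda_0,\lambda_1\}$. With probability at least $0.94$ we have $|S_\lambda|\le k$, and hence $S_\lambda\subseteq S$. Moreover $q(\lambda)\le4C_1(1+\Phi/\lambda)+1$, so $\lambda q(\lambda)=O(\Phi)$. Finally,
$$\sum_x\rho(x,S_\lambda)^z\le2\sum_C\sum_{x\in C}\rho(x,f_C)^z+2\sum_C|C|\,\rho(f_C,S_\lambda)^z.\tag{4}$$
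The first term has mean $2\Phi$, and the second has mean $O(\Phi)$ by Lemma 8. Markov's inequality finishes the proof. ∎

## 5 Distributed implementation

We now combine the partition with the score.

*Proof of Theorem 1.* If $n<Cm\log^2n$, write all points on the blackboard and use the scores for the Euclidean metric and its exact balls. Theorem 6 then gives ratio $O(1)$. Otherwise, write the pre-sample on the blackboard and shuffle as in Section 3. The machines first announce the $m^2$ message lengths, and give up if a limit would be exceeded.

We apply Section 4 to the metric $\rho$ of Section 3, with
$$B_i(x)=\begin{cases}\{y:\rho(x,y)\le8^i\}&\text{if }8^i<D(x)/2\quad(\text{a \emph{small} level}),\\ \{y:\rho(x,y)\le8^{i+1}\}&\text{otherwise}\quad(\text{a \emph{large} level}).\end{cases}$$
By Lemma 5, the home of $x$ knows $B_i(x)$ at every small level, and $b_i(x)\ge\kappa$ at every large level. The times come from the shared randomness, independently of the partition.

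**Computing the scores.** Suppose that $i(x)$ is finite, and let $b=b_{i(x)-2}(x)$. A level $i\ge i(x)$ with $8^{i-i(x)}>\Lambda$ or $b_{i-2}(x)>\Lambda b$ has a higher price than level $i(x)$. So only $O(1)$ levels matter for $\sigma(x)$. If $A\Lambda b<\kappa$, the score is determined by $i(x)$ and the truncated counts $\min\{b_i(x),\kappa\}$, together with public information.

Call a point *early* if $t_x\le C'\ln n/\kappa$, for a large constant $C'$. With probability at least $0.98$, there are $O(M\log n)$ early points, and every list has an early point among its first $\lfloor\kappa/(A\Lambda)\rfloor$ entries. Assume that this holds.

Let $x$ be a point that is not early. Every large level contains a point earlier than $x$, so the home of $x$ can determine $i(x)$. If $i(x)=-\infty$, the score is $0$. Otherwise $B_{i(x)-2}(x)$ contains no early point, so $A\Lambda b<\kappa$. The home knows all truncated counts, and it computes $\sigma(x)$.

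The early points are written on the blackboard. This reveals $i(x)$ for each early $x$. Every machine then reports, for the $O(1)$ relevant levels, how many of its initial points lie in $B_i(x)$. This takes $O(M(m+d)\log n)$ words in total.

A score is described by $O(1)$ words: an identifier, a level, a count and two flags. The machines find the $\beta k$ highest scores by selection with random pivots. With probability $0.99$, this takes $O(\log n)$ steps of $O(m)$ words each. Each selected point is output by its home.

**The cost.** Take an optimal Euclidean partition into at most $k$ clusters. Let $\Phi$ be as in Section 4, and let $\Phi_0$ be the same quantity for the Euclidean metric. Then $\Phi_0\le4\,\mathrm{OPT}_k$. By Lemma 5(a), Jensen's inequality and Markov's inequality, $\Phi=O(\Gamma^{z/2})\,\mathrm{OPT}_k$ with probability $0.99$. Since $\rho$ dominates the Euclidean metric, Theorem 6 settles the cases $\beta<2$ and $\Phi=0$.

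Otherwise let $\lambda=C''\Phi/(\beta k)$, for a large constant $C''$. By Lemma 7, $|S_\lambda|\le k+\beta k/2\le\beta k$ with probability $0.99$. Apply (4) in the Euclidean metric. The first term has mean $2\Phi_0$. By Lemma 8, the second has mean $O(\lambda k)=O(\Phi/\beta)$. So with probability $0.99$ the cost is $O(1+\Gamma^{z/2}/\beta)\,\mathrm{OPT}_k$.

All failure probabilities add up to less than $1/3$. ∎

**Remark.** For $m\le n^{1/4}$, and with shared randomness, this is also a constant-round algorithm in the usual MPC model, with $O(Rnd/m)$ words per machine. The selection is done by sorting [GSZ11]. One initial random redistribution bounds what each machine sends, by a Chernoff bound, since a point has at most $m$ destinations.

## 6 Lower bound

We turn to Theorem 2. Put $m_*=\min\{m,k/W\}$. Since $\alpha\ge1$, we may assume that the claimed bound exceeds $1$. Then $\beta\le\log k$ and $m_*\ge(R\log k)^{1/c}$. Below, $o(1)$ denotes a quantity that tends to $0$ with $c$, uniformly in the other parameters. No other constant depends on $c$.

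### 6.1 The hard instance

Let
$$L=\lceil2000\beta\rceil,\qquad n=m\lceil4Lk/m\rceil,\qquad K=2\lfloor k/16\rfloor,\qquad d=\lceil C\log k\rceil,$$
where $C$ is a large constant. Define $p$ by
$$(64p)^{z/2}=\frac1{25\alpha L}.\tag{5}$$

Merge the machines into $m'=\lfloor\sqrt{m_*}\rfloor$ machines of nearly equal size. From now on, "machine" means a merged machine. Split the machines into $L$ groups of nearly equal size. Each group has room for at least $n/(4L)\ge k$ points. Note that $m'LW/K=o(1)$.

A *noisy copy* of $u\in\{\pm1\}^d$ is obtained by flipping each coordinate independently with probability $p$. The input is made of two kinds of objects.

* A *cluster* has a uniformly random source $u$, and gives an independent noisy copy of $u$ to every group.
* A *singleton* has a uniformly random source $u$, and gives a noisy copy of $u$ to one uniformly random group.

The numbers of clusters and of singletons are independent Poisson variables with mean $K$. Let $X_\ell$ be the multiset of points given to group $\ell$. The group arranges $X_\ell$ on its machines by a fixed rule. It discards any overflow, and fills the unused places with the all-ones vector.

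A center *covers* a source $u$, and the corresponding object, if it is within distance $\sqrt d/2$ of $u$. Two sources covered by the same center differ in at most $d/4$ coordinates. Hence a center covers at most an $e^{-d/8}$ fraction of the cube. By Chernoff bounds, the following hold with probability at least $1-k^{-10}$:

* the numbers of clusters and of singletons lie in $[0.9K,1.1K]$;
* any two sources are more than $\sqrt d$ apart;
* the point of each singleton is within $\sqrt d/4$ of its source.

In this case nothing is discarded, and there are at most $k$ cluster sources, singleton points and all-ones vectors in total, counting the last only once. Using these as centers and applying Markov's inequality, we get $\mathrm{OPT}_k\le10KL(4pd)^{z/2}$ with probability at least $0.9-o(1)$.

An uncovered singleton costs at least $(d/16)^{z/2}$. By (5), an $\alpha$-approximate solution then leaves at most $0.4K$ singletons uncovered. So we can fix the randomness of the algorithm in such a way that
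$$\Pr[\text{at least }K/2\text{ singletons are covered}]\ge1/2.\tag{6}$$

### 6.2 Removing the last phase

Let $\Pi$ and $\Pi'$ be what is written on the blackboard before and after the shuffle. The *view* $V_j$ of machine $j$ consists of $\Pi$, its initial data and the messages it receives. Its output is a function $O_j(V_j,\Pi')$.

Assign each singleton to one of $K$ blocks $Z_1,\dots,Z_K$, independently and uniformly. For an index $i$, call the singletons in $Z_i,\dots,Z_K$ *hidden*. Using fresh randomness, draw $\Pi'_j$ from the conditional distribution of $\Pi'$ given $(V_j,Z_{<i})$. Let $O'_j=O_j(V_j,\Pi'_j)$. This list has the same distribution as the true output of machine $j$, so
$$\mathbb E\sum_j|O'_j|\le\beta k.\tag{7}$$
A *hit* is a pair consisting of a machine $j$ and a hidden singleton covered by $O'_j$.

**Lemma 10.** *For some $i\le K/2$, the expected number of hits is at least $K/25$.*

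*Proof.* For each $j$, the chain rule gives $\sum_iI(\Pi';Z_i\mid V_j,Z_{<i})\le W$. So some $i\le K/2$ satisfies
$$\sum_jI(\Pi';Z_i\mid V_j,Z_{<i})\le2m'W/K=o(1).$$
The $j$-th term is the divergence of the law of $(V_j,Z_{\le i},\Pi')$ from the law of $(V_j,Z_{\le i},\Pi'_j)$.

The algorithm does not see the blocks. So by (6), its output covers a singleton of $Z_i$ with probability at least $\frac12(1-e^{-1/2})>0.19$. Applying the entropy inequality to each machine gives
$$\sum_j\Pr[O'_j\text{ covers a singleton of }Z_i]\ge0.09.$$
Given $(V_j,Z_{<i},\Pi'_j)$, the blocks $Z_i,\dots,Z_K$ are exchangeable. There are at least $K/2$ of them, and the lemma follows. ∎

Fix this $i$. Let $\omega$ consist of $Z_{<i}$ and all clusters, with their sources and points. Given $\omega$, the hidden singletons of the $L$ groups form independent Poisson processes. They have a common mean $\nu\in[K/(2L),K/L]$, and their points are uniform on the cube.

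### 6.3 What a machine can rule out

The inputs that produce a given $\Pi$ form a product set over the groups. Given $\Pi$, what machine $j$ holds or receives from group $\ell$ depends only on $X_\ell$. So the event $V_j=v$ has the form $\bigcap_\ell\{X_\ell\in\mathcal A_\ell\}$. The set $\mathcal A_\ell$ is determined by $\Pi$ and the part of the view that comes from group $\ell$.

For fixed $j$, $\omega$ and $v$, define
$$a_\ell=\Pr[X_\ell\in\mathcal A_\ell\mid\omega],\qquad f_\ell(x)=\frac{\Pr[X_\ell+x\in\mathcal A_\ell\mid\omega]}{a_\ell},\qquad h_\ell=T_pf_\ell .$$
Giving group $\ell$ one more noisy copy of $u$ multiplies the probability of the view by $h_\ell(u)$. Adding points cannot produce a view of probability zero, because any finite multiset can arise from the hidden singletons. Let
$$E_{\ell j}=\{u:h_\ell(u)<1-1/(2L)\}.$$
These are the sources for which machine $j$ has evidence that group $\ell$ holds no copy.

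Consider a hidden singleton of group $\ell$ with source $u$. It is *exposed* to machine $j$ if $u\in E_{\ell'j}$ for some $\ell'\ne\ell$.

**Lemma 11.** *The expected number of pairs consisting of a machine and a hidden singleton exposed to it is at most*
$$K\big((R\log k)^{O(1)}\,(m')^{-2p}+o(1)\big).$$

The proof is in Appendix C. The remaining hits are expensive, because a cluster has $L$ chances to look like a singleton.

**Lemma 12.** *The expected number of hits in which the singleton is not exposed to the machine is at most $K/100$.*

*Proof.* Fix $j$. Let $\chi(u)$ be the probability that $O'_j$ covers $u$, given $(V_j,Z_{<i})$. Let $G_\ell(u)$ indicate that $u\notin E_{\ell'j}$ for all $\ell'\ne\ell$. Below, expectations are over $\omega$, $V_j$ and an independent uniform $u$.

By Mecke's formula for the hidden singletons, the expected number of unexposed hits of machine $j$ is
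$$\nu\ \mathbb E\Big[\chi(u)\sum_\ell G_\ell(u)h_\ell(u)\Big].$$
The $L$ copies in a cluster are independent given their source. So by Mecke's formula for the clusters, the expected number of clusters covered by $O'_j$ is
$$K\ \mathbb E\Big[\chi(u)\prod_\ell h_\ell(u)\Big].$$

**Claim.** $\sum_\ell G_\ell h_\ell\le L+2\prod_\ell h_\ell$ at every $u$.

This is clear unless some $\ell$ has $G_\ell=1$ and $h_\ell>1$. In that case all $L$ values are at least $1-1/(2L)$. Therefore
$$\prod_\ell h_\ell\ge\Big(1-\frac1{2L}\Big)^L\prod_\ell\max\{h_\ell,1\}\ge\frac12\sum_\ell(h_\ell-1)_+,$$
which proves the claim.

Now sum over $j$. Outside an event of probability $k^{-10}$, each center covers at most one cluster. By Cauchy–Schwarz, that event contributes at most $m'\cdot2K\cdot k^{-5}\le1$ to the expected number of clusters covered, summed over the machines. By (7), this number is thus at most $\beta k+1$. Also, $\sum_j\mathbb E\chi(u)\le\beta ke^{-d/8}$. The expected number of unexposed hits is therefore at most
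$$\nu L\,\beta ke^{-d/8}+\frac{2\nu}K(\beta k+1)\le1+\frac{2(\beta k+1)}L\le\frac K{100}.\qquad∎$$

*Proof of Theorem 2.* Lemmas 10, 11 and 12 give
$$\frac1{25}\le\frac1{100}+(R\log k)^{O(1)}(m')^{-2p}+o(1).$$
Hence $p=O(\log(R\log k)/\log m_*)$. Substituting this in (5) proves the theorem. ∎

*Proof of Corollary 3.* Theorem 1 is the upper bound. For the lower bound, we may assume that $k$ is large and $\beta\le\log k$, since otherwise the stated ratio is $\Theta(1)$. On the instances of Theorem 2, the blackboard has $W\le m^2\operatorname{polylog}k\le k^{3/4}$ bits. So $\log\min\{m,k/W\}=\Omega(\log m)$. Also $\log(R\log k)\le2\log R$, and Theorem 2 gives the result. ∎

## A Proof of Lemma 4

We construct the soft hash, without trying to optimize the exponent in $N$.

*Proof.* Let $N=m^{200}$, $s=\sqrt{2\ln N}$, $\tau=(\ln R)/s$ and $t=\lceil32\ln N\rceil$. Then $\tau\le s/400$. Draw independent standard Gaussian vectors $w_1,\dots,w_t\in\mathbb R^d$ and $g_1,\dots,g_N\in\mathbb R^{2t}$. Map $x$ to the unit vector
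$$\phi(x)=t^{-1/2}\big(\cos\langle w_a,x\rangle,\ \sin\langle w_a,x\rangle\big)_{a\le t}.$$
Put $G_j(x)=\langle g_j,\phi(x)\rangle$ and $G^*(x)=\max_jG_j(x)$, and define
$$F_j(x)=\Big(1-\frac{G^*(x)-G_j(x)}\tau\Big)_+ .$$
For fixed $x$, the $G_j(x)$ are independent standard Gaussians. The inner product $\langle\phi(x),\phi(y)\rangle$ is an average of $t$ independent variables in $[-1,1]$, each with mean $e^{-|x-y|^2/2}$.

(a) We have $j\in J(x)$ exactly when $G_j+\tau>\max_{j'\ne j}G_{j'}$. Shifting $G_j$ by $\tau$, and then using Jensen's inequality, gives
$$\mathbb E|J(x)|=\sum_j\mathbb E\big[e^{\tau G_j-\tau^2/2}\,\mathbf 1\{G_j=G^*\}\big]\le\big(\mathbb Ee^{sG^*}\big)^{\tau/s}\le\big(Ne^{s^2/2}\big)^{\tau/s}=R.$$

(b) Fix $\phi$, and let $\varepsilon=|\phi(x)-\phi(y)|$ and $\Delta_j=G_j(y)-G_j(x)$. The maximizing indices for both points lie in $J(x)\cup J(y)$. Hence
$$\|F(x)-F(y)\|_\infty\le\min\Big\{1,\ \frac2\tau\max_{j\in J(x)\cup J(y)}|\Delta_j|\Big\}.$$
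By symmetry, it suffices to treat the maximum over $J(x)$.

We can write $\Delta_j=-(\varepsilon^2/2)G_j(x)+\varepsilon'\zeta_j$. Here $0\le\varepsilon'\le\varepsilon$, and the $\zeta_j$ are standard Gaussians independent of all the $G_{j'}(x)$. We have $\mathbb E\max_j|G_j(x)|=O(s)$. By (a) and concavity,
$$\mathbb E\max_{j\in J(x)}\zeta_j^2=O\big(\mathbb E\log(2|J(x)|)\big)=O(\log R).$$
For $a,b\ge0$ we have $\min\{1,a+b\}^2\le2a+2b^2$. So the expected square is
$$O\Big(\frac{\varepsilon^2s}\tau+\frac{\varepsilon^2\log R}{\tau^2}\Big)=O(\Gamma\varepsilon^2).$$
Finally, $\mathbb E\varepsilon^2=2-2e^{-|x-y|^2/2}\le|x-y|^2$.

(c) Let $|x-y|\ge2$. By Hoeffding's inequality, $\langle\phi(x),\phi(y)\rangle>1/2$ has probability at most $e^{-t/16}\le N^{-2}$. The standard lower bound on the Gaussian tail gives
$$\Pr[G^*(x)<0.95s]\le\exp\big(-N^{0.09}/(3s)\big)\le N^{-2},$$
and likewise for $y$. These three events contribute at most $3/N$ to the expectation.

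Outside them, $j\in J(x)\cap J(y)$ requires $G_j(x)+G_j(y)\ge1.8s$. For any $\phi$ with $\langle\phi(x),\phi(y)\rangle\le1/2$, this sum is a centered Gaussian of variance at most $3$. The requirement therefore has probability at most $e^{-0.54s^2}=N^{-1.08}$. The total is at most $3/N+N^{-0.08}\le m^{-15}$. ∎

## B Proof of Lemma 9

We show that, apart from a few exceptions, a leader is either dropped with probability close to $1$ or has a ball that overlaps few smaller ones.

*Proof.* Let $\eta=2^{-20}/(A\Lambda)$. Call $f\in C$ *cheap* if $\sum_{y\in C}\rho(f,y)^z\le\eta\lambda$. The expected number of leaders that are not cheap is at most $\Phi/(\eta\lambda)$. A cheap point $f\in C$ has *type I* if $|B_f|\ge A|C|/2$, and *type II* otherwise. The types do not depend on the times.

**Claim 1.** *Every cheap $f\in C$ has $r_f^z|C|\le2\lambda$. If $f$ has type II, then $B_f$ contains at least half of $C$, and*
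$$\frac\lambda{64A\Lambda}<r_f^z|C|\le\frac{2\lambda}\Lambda.\tag{8}$$

Suppose that $B_{\ell(f)-2}(f)$ contains less than half of $C$. Then half of $C$ is farther than $r_f/64$ from $f$, so $r_f^z|C|\le2^{13}\eta\lambda$. By (3), $|B_f|\ge A|C|$, and $f$ has type I.

Otherwise, (3) gives $r_f^z|C|\le2\lambda$. If $f$ has type II, then $|B_f|<A|C|/2\le A\,b_{\ell(f)-2}(f)$, so level $\ell(f)$ is not crowded. Its price is then at least $\Lambda r_f^z|C|/2$, which gives the upper bound in (8). The lower bound follows from (3).

**Claim 2.** *Let $f\in C$ have type II. At most $128A^3$ clusters contain a type II point $f'$ with $r_{f'}\le r_f$ and $B_{f'}\cap B_f\ne\emptyset$.*

Let $C'$ be such a cluster. By (8), $|C'|\ge|C|/(128A)$. All of $B_{f'}$ is within distance $24r_f$ of $f$, so half of $C'$ lies in $B_{\ell(f)+2}(f)$.

If level $\ell(f)+2$ were crowded for $f$, its price would be at most
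$$2\cdot64^z\,r_f^z|B_f|\le2^{13}A\lambda/\Lambda=\lambda.$$
This contradicts the maximality of $\ell(f)$. Hence $b_{\ell(f)+2}(f)<A|B_f|<A^2|C|/2$. The clusters are disjoint, so the claim follows.

**Claim 3.** *If $f\in C$ and $f'\in C'\ne C$ have $B_f\cap B_{f'}=\emptyset$, then $\operatorname{Cov}(Y_f,Y_{f'})\le0$.*

The variable $Y_f$ depends only on the times in $C\cup B_f$. It is nondecreasing in the times of $C\setminus\{f\}$ and nonincreasing in those of $B_f\setminus C$. The points that affect both variables lie in $C\cap B_{f'}$ or in $C'\cap B_f$, and they include neither $f$ nor $f'$. The two variables are monotone in opposite directions in the time of each such point. Average over all other times and apply Harris's inequality.

Now let $N_1$ be the number of type I leaders, and let $N_2$ be the sum of $Y_f$ over the type II points. Then
$$\mu:=\mathbb E[N_1+N_2]\ge q(\lambda)-\Phi/(\eta\lambda).$$
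The leaders of different clusters are independent, so $\operatorname{Var}N_1\le\mathbb EN_1$. At most one $Y_f$ per cluster is nonzero, so Claims 2 and 3 give $\operatorname{Var}N_2\le(1+256A^3)\,\mathbb EN_2$. By Chebyshev's inequality, with probability $0.99$,
$$N_1+N_2\ge\mu-O(\sqrt\mu)\ge\mu/2-O(1).$$

By (2), a leader $f\in C$ counted in $N_1+N_2$ can remain in $S_\lambda$ for only two reasons.

* It has type I and is the earliest point of $B_f$. This has probability at most $1/|B_f|\le(2/A)/|C|$.
* It has $Y_f=1$ and $t_f<r_f^z/(A\lambda)$. By Claim 1, this forces $t_f<2/(A|C|)$. Given that $f$ is a leader, such a time has probability at most $2/A$, and the probability of $Y_f=1$ is nondecreasing in $t_f$. So this case has probability at most $(2/A)\,\mathbb EY_f$.

The expected number of these leaders is at most $4\mu/A=\mu/100$. With probability $0.96$ there are at most $\mu/4$ of them. Thus, with probability $0.95$, at least $\mu/4-O(1)$ leaders lie outside $S_\lambda$. ∎

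## C Proof of Lemma 11

We first bound the size of the sets $E_{\ell j}$, and then count the singletons that fall in them. Write $\operatorname{vol}$ for the uniform measure on the cube.

*Proof.* Fix $j$, $\ell$, $\omega$ and the view. Let $g=(1-f_\ell)_+$.

**Claim 1.** $\|g\|_2^2\le(2/\nu)\ln(1/a_\ell)$.

Let $\Sigma$ be the sum of $g$ over the points of the hidden singletons of group $\ell$. Let $\mathcal A$ be the event $X_\ell\in\mathcal A_\ell$. By Mecke's formula,
$$\mathbb E[\Sigma\mid\mathcal A]=\nu\,\mathbb E[gf_\ell]=\nu\,\mathbb Eg-\nu\,\mathbb Eg^2 .$$
By Jensen's inequality and the Laplace transform of a Poisson process,
$$e^{-\mathbb E[\Sigma\mid\mathcal A]}\le\frac{\mathbb Ee^{-\Sigma}}{a_\ell}=\frac{\exp\big(\nu\,\mathbb E[e^{-g}-1]\big)}{a_\ell}\le\frac{\exp\big(-\nu\,\mathbb Eg+\nu\,\mathbb Eg^2/2\big)}{a_\ell}.$$
Taking logarithms proves the claim.

**Claim 2.** $\mathbb E\operatorname{vol}(E_{\ell j})\le(R\log k)^{O(1)}(m')^{-1-2p}$.

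A merged machine holds or receives $O(RLk\log^3k/m')$ bits. Labeling each bit with its original sender and receiver costs a further factor $O(\log k)$. Also $W\le k/m'$. So there are at most $e^H$ possible sets $\mathcal A_\ell$, where $H=\Theta(RLk\log^4k/m')$ and $H\ge\sqrt k$.

By a union bound, the set that occurs has $a_\ell<e^{-2H}$ with probability at most $e^{-H}$, which is negligible. Otherwise Claim 1 gives
$$\|g\|_2^2\le4H/\nu\le(R\log k)^{O(1)}/m'.$$
Since $h_\ell\ge1-T_pg$, we have $T_pg>1/(2L)$ on $E_{\ell j}$. By Markov's inequality and hypercontractivity,
$$\operatorname{vol}(E_{\ell j})\le(2L)^{2+4p}\,\|T_pg\|_{2+4p}^{2+4p}\le8L^3\big(\|g\|_2^2\big)^{1+2p}.$$
As $L=O(\log k)$, the claim follows.

It remains to deal with the dependence created by the blackboard. Fix $j$ and $\ell$, and condition on $\omega$ and on the hidden singletons of all other groups. Each transcript $\pi$ that is consistent with the inputs of those groups determines the set
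$$E(\pi)=\bigcup_{\ell'\ne\ell}E_{\ell'j}.$$
Let $N(\pi)$ be the number of hidden singletons of group $\ell$ whose source lies in $E(\pi)$. For fixed $\pi$, this is a Poisson variable with mean $\nu\operatorname{vol}E(\pi)$. Therefore
$$\mathbb E\exp\big(N(\pi)-2\nu\operatorname{vol}E(\pi)\big)\le1.$$
There are at most $2^W$ transcripts. Summing over them and applying Jensen's inequality gives
$$\mathbb EN(\Pi)\le2\nu\,\mathbb E\operatorname{vol}E(\Pi)+W.$$
Finally, sum over the $m'L$ choices of $j$ and $\ell$. The lemma follows from Claim 2, $\nu L\le K$ and $m'LW/K=o(1)$. ∎
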